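# Second-order asymptotics for the maximal deviation of the multivariate kernel distribution estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D_n$ and $D_n^0$ be the maximal deviations from the true cdf of the kernel estimator with bandwidth $h$ and of the empirical cdf. For stationary, geometrically strongly mixing vectors, Liu and Yang (2006) proved that $D_n=O(n^{-1/2}\log n)$ almost surely. The two deviations are known to agree to first order, and we find the next term. Besides geometric mixing, we assume a smooth cdf with positive first partial derivatives and smooth joint cdfs for pairs of observations.

If $h\ge n^{-a}$ with $a<2/5$ and the bias is small enough, then $(n/h)^{1/2}(D_n^0-D_n)$ has an explicit limit law built from Bessel processes. For a nonnegative kernel, $h=n^{-a}$ with $1/3<a<1$, and a tail condition, $D_n^0-D_n=(h/n)^{1/2}n^{o(1)}$ almost surely, so the smooth estimator is eventually strictly closer to the true cdf. We also expand $ED_n$. For a nonnegative kernel and a Cameron–Martin condition on the bias, this expansion is minimized at $h\asymp n^{-2/7}$, with a relative gain of order $n^{-1/7}$.

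**Keywords:** bandwidth; Bessel process; deficiency; kernel; Kolmogorov distance; strongly mixing

**Short Running Title.** Maximal Deviation to Second Order

## 1. Introduction

Let $\{X_i\}$ be a strictly stationary sequence in $\mathbb R^d$ with cdf $F$, and let $F_n$ be the empirical cdf of $X_1,\dots,X_n$. Fix a kernel $K$ and constants $c_1,\dots,c_d>0$. Take nonrandom bandwidths $h_j=c_jh$, where $h=h(n)\to0$. The estimator of Yamato (1973), in the multivariate form of Liu and Yang (2006), is

$$\hat F=\mathcal KF_n,\qquad \mathcal Kg(x)=\int g(x_1+h_1u_1,\dots,x_d+h_du_d)\prod_{j=1}^dK(u_j)\,du. \tag{1.1}$$

With $\|\cdot\|$ the supremum norm on $\mathbb R^d$, write

$$D_n=\|\hat F-F\|,\qquad D_n^0=\|F_n-F\|.$$

Under geometric strong mixing, Liu and Yang showed that $\hat F(x)$ has the same normal limit as $F_n(x)$, and that $D_n=O(n^{-1/2}\log n)$ almost surely.

Sharper first-order statements follow from results on $F_n$ when the bias is $o(n^{-1/2})$. The strong approximation of Philipp and Pinzur (1980) replaces $\log n$ by $(\log\log n)^{1/2}$; see Winter (1979) and Cai and Roussas (1992) for related results. Weak convergence of the empirical process (Rio, 2017; Bücher, 2015) gives $D_n-D_n^0=o_p(n^{-1/2})$. For independent univariate data, Giné and Nickl (2009) bound $\|\hat F-F_n\|$ by the bias plus a term of order $\{h\log(1/h)/n\}^{1/2}$.

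These results do not say which deviation is smaller. That comparison has been made for quadratic loss by Azzalini (1981), Reiss (1981), Falk (1983) and Liu and Yang (2008). There the relative gain from smoothing has order $h$, and the best bandwidth for a second-order kernel has order $n^{-1/3}$. We know of no corresponding result for the maximal deviation, even for independent univariate data.

We obtain the second-order behaviour of $D_n$ in distribution, almost surely and in mean, in every dimension and under the assumptions of Section 2. The relative effect of smoothing has order $h^{1/2}$, because the empirical process has a cusp where its absolute value is largest. We need positivity and pair-smoothness assumptions that Liu and Yang do not make, and our bandwidth ranges differ from theirs.

Several ideas are borrowed. The Bessel description of a Brownian path near its maximum was applied to discretization error by Asmussen, Glynn and Pitman (1995). Lemma A.5 uses Lindeberg's method with a smoothed maximum, as in Chernozhukov, Chetverikov and Kato (2013). Its improvement on the exponent $1/6$ is in the spirit of Chernozhukov et al. (2022). Studying near-maximizers by adding an independent copy, as in Lemma A.4, is a known device; see Ding, Eldan and Zhai (2015).

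Section 2 states the theorems, Section 3 applies them to Gaussian autoregressions, and the Appendix contains the proofs.

## 2. Asymptotic results

We use the following assumptions.

**(A1)** For an odd integer $p$, $F$ has bounded continuous partial derivatives of orders $1,\dots,p+2$. Each $v_j=\partial F/\partial x_j$ is positive on $\mathbb R^d$.

**(A2)** The strong mixing coefficients of $\{X_i\}$ satisfy $\alpha(k)\le K_0e^{-\lambda_0k}$ for some $K_0,\lambda_0>0$.

**(A3)** $n^{1/2}h^{p+1}\to0$, and $h\ge n^{-a}$ for some $a<2/5$ and all large $n$.

**(A4)** $K$ is continuous on $[-1,1]$ and zero outside it. Moreover $\int K=1$, $\int u^kK(u)du=0$ for $1\le k\le p$, and $\mu_{p+1}=\int u^{p+1}K(u)du\ne0$.

**(A5)** The functions $F_{0,l}(x,y)=P(X_0\le x,X_l\le y)$, $l\ge1$, have continuous second partial derivatives, bounded uniformly in $l$.

Define

$$\Gamma(x,y)=\sum_{l\in\mathbb Z}\operatorname{cov}\big(I\{X_0\le x\},I\{X_l\le y\}\big),\qquad B=\frac{\mu_{p+1}}{(p+1)!}\sum_{j=1}^dc_j^{p+1}\frac{\partial^{p+1}F}{\partial x_j^{p+1}}.$$

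Let $G$ be the centered Gaussian field with covariance $\Gamma$. The Appendix shows that $G$, $B$ and the $v_j$ extend continuously to $[-\infty,\infty]^d$, and that $|G|$ almost surely has a unique maximizer $\tau$ there. Put $\varsigma=\operatorname{sign}G(\tau)$.

Let $R$ be a two-sided Bessel process: $R(z)$ and $R(-z)$, $z\ge0$, are the Euclidean norms of two independent standard Brownian motions in $\mathbb R^3$. Set

$$\zeta=\inf_{z\in\mathbb R}\int K(u)R(z+u)\,du.$$

Then $E\zeta^2<\infty$, and $\zeta>0$ almost surely if $K\ge0$ (Lemma A.3). Let $\zeta_1,\dots,\zeta_d$ be independent copies of $\zeta$, independent of $G$.

**Theorem 1** *Assume (A1)–(A5). If $(nh^{2p+1})^{1/2}\to\kappa\in[0,\infty)$, then*

$$\sqrt{n/h}\,(D_n^0-D_n)\ \xrightarrow{d}\ \sum_{j=1}^d\sqrt{c_jv_j(\tau)}\,\zeta_j-\kappa\varsigma B(\tau).$$

*If $nh^{2p+1}\to\infty$, then $h^{-p-1}(D_n^0-D_n)\xrightarrow{d}-\varsigma B(\tau)$.*

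A nonnegative kernel has $p=1$. For such a kernel, under (A1)–(A5), $P(D_n<D_n^0)\to1$ if $nh^3\to0$. If instead $nh^3\to\infty$ and $P\{B(\tau)=0\}=0$, this probability tends to $1/2$, because $\varsigma B(\tau)$ is symmetric. The next theorem gives an almost sure comparison and allows smaller bandwidths.

**Theorem 2** *Assume (A1), (A2), (A4) and (A5), with $K\ge0$. Suppose that for some $c,A>0$,*

$$\max_jv_j(x)\ge c\,[F(x)\{1-F(x)\}]^A,\qquad x\in\mathbb R^d. \tag{2.1}$$

*Let $n^{-a_1}\le h\le n^{-a_2}$ with $1/3<a_2\le a_1<1$. Then for every $\eta>0$, almost surely for all large $n$,*

$$D_n^0-n^{\eta}\sqrt{h/n}\ \le\ D_n\ \le\ D_n^0-n^{-\eta}\sqrt{h/n}.$$

Under these conditions the bound $O(n^{-1/2}\log n)$ is thus replaced by one strictly below the error of the empirical cdf on the same sample.

For the mean deviation, put

$$\psi(t)=E\|G+tB\|,\qquad \Theta=E\zeta\,\sum_{j=1}^dE\sqrt{c_jv_j(\tau)}.$$

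**Theorem 3** *Under (A1)–(A5),*

$$\sqrt n\,ED_n^0=\psi(0)+o(\sqrt h),\qquad \sqrt n\,ED_n=\psi(\sqrt n\,h^{p+1})-\Theta\sqrt h+o(\sqrt h),$$

*and $\Theta>0$ if $K\ge0$. Suppose also that for some $C$ and all finite families $a_i\in\mathbb R$, $x^i\in\mathbb R^d$,*

$$\Big\{\sum_ia_iB(x^i)\Big\}^2\le C\sum_{i,k}a_ia_k\Gamma(x^i,x^k). \tag{2.2}$$

*Then $\psi(t)=\psi(0)+Qt^2+O(t^4)$ as $t\to0$, where $Q=\frac12\operatorname{cov}(\|G\|,\xi^2)>0$. Here $\xi$ is the element of the closed linear span of $G$ with $E\xi G(x)=B(x)$.*

Condition (2.2) says that $B$ lies in the Cameron–Martin space of $G$. When it holds and $K\ge0$, Theorem 3 reads

$$\sqrt n\,(ED_n-ED_n^0)=Qnh^4-\Theta\sqrt h+o(nh^4+\sqrt h).$$

Among bandwidths satisfying (A3), the asymptotically best choice and its gain are therefore

$$h_{\rm opt}=\Big(\frac{\Theta}{8Qn}\Big)^{2/7},\qquad \sqrt n\,(ED_n^0-ED_n)\sim\frac78\,\Theta\Big(\frac{\Theta}{8Qn}\Big)^{1/7}. \tag{2.3}$$

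To match this mean deviation, the empirical cdf needs of order $n^{6/7}$ further observations. The corresponding order for quadratic loss is $n^{2/3}$. Theorems 1 and 3 also cover signed kernels, but we do not determine the sign of $\Theta$ for them.

## 3. Examples

### 3.1 Gaussian autoregression

Let $X_i=\Phi X_{i-1}+\varepsilon_i$ be stationary, where $\Phi$ has spectral radius below one and the $\varepsilon_i$ are i.i.d. nonsingular normal. Then (A1) is clear, and (A2) holds by Mokkadem (1988).

The spectral density is bounded below. So, in law, $X_i=X_i'+X_i''$, where $X'$ is stationary Gaussian and the $X_i''$ are i.i.d. $N(0,c\operatorname{var}X_0)$, independent of $X'$. Each $F_{0,l}$ is thus a mixture of translates of one normal cdf, which gives (A5).

For (2.1), let $u=F(x)\{1-F(x)\}$ and $r=C\{\log(1/u)\}^{1/2}$ with $C$ large. All coordinates of $x$ are at least $-r$, and some $x_j$ is at most $r$. Hence $v_j(x)\ge c\exp(-C'r^2)$, which is a constant times a power of $u$.

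For (2.2), note that $B(x)=\operatorname{cov}(g(X_0),I\{X_0\le x\})$ for a polynomial $g$. For bounded $\phi$, conditioning on $X'$ and using Gebelein's maximal correlation inequality gives

$$n^{-1}\operatorname{var}\sum_{i=1}^n\phi(X_i)\ge E\operatorname{var}\{\phi(X_0)\mid X_0'\}\ge c\operatorname{var}\phi(X_0).$$

Take $\phi=\sum_ia_iI\{\cdot\le x^i\}$, let $n\to\infty$ and apply the Cauchy–Schwarz inequality.

### 3.2 Bandwidths of order $n^{-1/3}$

The simulation of Liu and Yang has $d=2$, $\Phi=0$ and bandwidths of order $n^{-1/3}$. For this model, with $K\ge0$ and the nonrandom choice $h=n^{-1/3}$, Theorem 1 applies with $\kappa=1$. Bias and smoothing then have effects of the same order in a single sample. The leading effect of the bias averages out, and Theorem 3 gives $\sqrt n(ED_n^0-ED_n)\sim\Theta n^{-1/6}$. This gain is of smaller order than that in (2.3).

## Appendix

### A.1 Preliminaries

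Throughout, (A1), (A2), (A4) and (A5) hold, $n$ is large, and $n^{-1}\le h\le n^{-c}$. The letters $c,C$ denote positive constants, $|\cdot|$ is the maximum norm of a vector, and $e_j$ is the $j$-th unit vector. Put

$$L=\log n,\qquad m=\lceil L^2\rceil,\qquad \epsilon=hL^{44},\qquad \nu_n=\sqrt n(F_n-F),\qquad b_n=\sqrt n\,h^{p+1}.$$

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$; an example is $\alpha(m)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We use the inequality $|\operatorname{cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty$ for real variables separated by lag $k$.

Taylor's formula gives $\|\mathcal KF-F-h^{p+1}B\|=O(h^{p+2})$, so

$$\sqrt nD_n=\|\mathcal K\nu_n+b_nB\|+O(b_nh). \tag{A.1}$$

If $x^k$ converges in $[-\infty,\infty]^d$, then $F(x^k+\cdot)$ converges locally uniformly. By (A1), so do its derivatives up to order $p+1$. Hence $v_j$ and $B$ extend continuously. If $I\{X_0\le x\}$ and $I\{X_0\le y\}$ differ with probability $u$, then

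$$\operatorname{var}\{G(x)-G(y)\}\le C\sum_{l\ge0}\min(u,e^{-\lambda_0l})\le Cu\log(e/u). \tag{A.2}$$

Thus $G$ has polynomial covering numbers in $L^2$ and a continuous version on $[-\infty,\infty]^d$.

**Lemma A.1** *Let $|g|\le C$, $Eg(X_0)=0$ and $Eg(X_0)^2\le\sigma^2$. For $k\le n$ and fixed even $r$,*

$$\Big\|\sum_{i=1}^kg(X_i)\Big\|_{L^r}\le C_rm(\sigma\sqrt k+1).$$

*Hence, for each $\eta>0$, the sum is w.o.p. at most $n^\eta(\sigma\sqrt k+1)$ in absolute value.*

**Proof.** Split the indices into residue classes modulo $m$. Expand the $r$-th moment of the sum over one class. Each of the at most $n^r$ terms is within $C_r\alpha(m)$ of its value for independent variables. Apply Rosenthal's inequality and sum over the classes. Markov's inequality with large $r$ gives the last statement. □

**Lemma A.2** *(i) Suppose a separable centered Gaussian family has variances at most $\sigma^2$, with $n^{-C}\le\sigma\le C$, and $L^2$ covering numbers at most $(C/u)^C$ at radii $u\le1$. Then its absolute supremum is at most $C\sigma\sqrt L$, both in $L^2$ and with probability at least $1-n^{-1}$.*

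*(ii) If Gaussian vectors $Y,Y'\in\mathbb R^N$ have equal means and covariances differing entrywise by at most $\gamma$, then*

$$|E\max_iY_i-E\max_iY_i'|\le2\sqrt{\gamma\log N}.$$

Part (i) follows from Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007). Part (ii) is the inequality of Chatterjee (2005).

**Lemma A.3** *Let $W$ be a Brownian bridge on $[0,1]$ from $0$ to $w$, with variance parameter $\sigma^2$. Let $M$ be its maximum, attained at $\theta$.*

*(i) $P(M>y)=\exp\{-2y(y-w)/\sigma^2\}$ for $y\ge w^+$.*

*(ii) Given $(M,\theta)$, the paths $M-W(\theta-\cdot)$ and $M-W(\theta+\cdot)$ are independent three-dimensional Bessel bridges from $0$ to $M$ and to $M-w$. Such a bridge, with duration $s$ and end value $y$, has the law of the Euclidean norm of*

$$\sigma\beta(t)-(t/s)\{\sigma\beta(s)-ye_1\},\qquad 0\le t\le s,$$

*where $\beta$ is a standard Brownian motion in $\mathbb R^3$.*

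*(iii) For $t_0\le s/2$, this Bessel bridge visits $[0,\gamma]$ during $[t_0,s]$ with probability at most $C\gamma/(\sigma\sqrt{t_0})+\gamma/y$.*

*(iv) Define $\zeta(T)$ like $\zeta$, with the infimum over $|z|\le T$. Then $\zeta\in L^2$ and $\zeta(T)\to\zeta$ in $L^2$ as $T\to\infty$. If $K\ge0$, then $\zeta>0$ almost surely.*

**Proof.** Part (i) is the reflection principle. Part (ii) is the Williams–Denisov decomposition; see Asmussen, Glynn and Pitman (1995).

For (iii), condition on the value $x$ at time $t_0$. The remaining path is a Brownian bridge conditioned to stay positive. Put $s'=\sigma^2(s-t_0)$. For $x,y>\gamma$, the path stays above $\gamma$ with probability

$$\frac{1-e^{-2(x-\gamma)(y-\gamma)/s'}}{1-e^{-2xy/s'}}\ge(1-\gamma/x)(1-\gamma/y),$$

by concavity of $1-e^{-z}$. The representation in (ii) gives $E(1/x)\le C/(\sigma\sqrt{t_0})$, which proves (iii).

For (iv), let $O_i=\|K\|_1\sup_{|u|\le2}|R(i+u)-R(i)|$ for $i\in\mathbb Z$. Each moment of $O_i$ is bounded uniformly in $i$, and $\zeta\ge\inf_i\{R(i)-O_i\}$. Since $ER(i)^{-r}=C_r|i|^{-r/2}$ for $0<r<3$, Hölder's inequality gives

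$$E\{O_i-R(i)\}_+^2\le E\{O_i^{9/2}R(i)^{-5/2}\}\le C|i|^{-5/4},\qquad i\ne0.$$

Hence $\zeta^-\in L^2$. As $\zeta\le\zeta(T)\le\zeta(0)\in L^2$, dominated convergence applies. If $K\ge0$, the function being minimized is continuous, positive and tends to infinity as $|z|\to\infty$. □

On $\{-1,1\}\times[-\infty,\infty]^d$ define the pseudometric

$$\rho\big((s,x),(s',y)\big)=\|sG(x)-s'G(y)\|_{L^2}.$$

**Lemma A.4** *Let $0<r<1/2$ and $x,y\in\mathbb R^d$. The bounds below are uniform in $x,y$.*

*(i) There is an affine function $\ell$ such that, for $|x'-x|\le r$ and $|y'-y|\le r$,*

$$\Gamma(x',y')=\sum_jv_j(x\wedge y)\min(x_j',y_j')+\ell(x',y')+O\{r^2\log(1/r)\}. \tag{A.3}$$

*(ii) With $\rho=\rho((s,x),(s',y))$,*

$$\big|v_j(x)-ss'v_j(x\wedge y)(1-|x_j-y_j|/r)^+\big|\le C\{\rho/r+r\log(1/r)\}. \tag{A.4}$$

*(iii) Let $\mu$ be continuous on $[-\infty,\infty]^d$ and $\delta>0$. The set*

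$$\mathcal N_\delta=\{(s,x):s(G+\mu)(x)\ge\|G+\mu\|-\delta\}$$

*satisfies $E\operatorname{diam}_\rho\mathcal N_\delta\le C\sqrt\delta$, with $C$ independent of $\mu$.*

*(iv) Almost surely $|G|$ has a unique maximizer $\tau$, and $\max_jv_j(\tau)>0$.*

**Proof.** (i) In the series for $\Gamma(x,y)-F(x\wedge y)$, the lags beyond $C\log(1/r)$ contribute $O(r^2)$. By (A5), the remaining terms have a sum whose second derivatives are $O\{\log(1/r)\}$. Apply Taylor's formula to this sum, and to $F$ at $x\wedge y$.

(ii) By (A.3), the covariance of $2G(x)-G(x+re_j)-G(x-re_j)$ with $G(x)-ss'G(y)$ is

$$rv_j(x)-ss'v_j(x\wedge y)(r-|x_j-y_j|)^++O\{r^2\log(1/r)\}.$$

By the Cauchy–Schwarz inequality, it is at most $C\rho$ in absolute value.

(iii) Let $G'$ be an independent copy of $G$. Since $G+\sqrt\delta G'$ has the law of $\sqrt{1+\delta}\,G$,

$$E\|G+\sqrt\delta G'+\mu\|\le E\|G+\mu\|+C\delta.$$

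Given $G$, take any two points of $\mathcal N_\delta$, at distance $\rho$. The larger of the two values of $sG'(x)$ has mean $\rho/\sqrt{2\pi}$. Therefore

$$E\big(\|G+\sqrt\delta G'+\mu\|\,\big|\,G\big)\ge\|G+\mu\|-\delta+\sqrt{\delta/(2\pi)}\operatorname{diam}_\rho\mathcal N_\delta.$$

Combining the two inequalities proves (iii).

(iv) By (A.3), some increment of $G$ has positive variance, so $\|G\|>0$ almost surely. A maximizer $x$ therefore has no coordinate $-\infty$ and at least one finite coordinate. For each finite $x_j$ we have $v_j(x)>0$, because $v_j$ is nondecreasing in the other coordinates.

By (iii), any two maximizers $(s,x)$ and $(s',y)$ have $\rho=0$. Inequality (A.4) extends by continuity to these points whenever $x_j$ is finite. Letting $r\to0$ gives $s=s'$ and $y_j=x_j$. Exchanging the two points shows that $x=y$. □

**Two partitions.** Divide the $j$-th axis at the quantiles of $X_{0j}$ of orders $i/n^4$, $0<i<n^4$. Also cut each interval $[k\epsilon,(k+1)\epsilon)$ containing such a quantile into $n^4$ equal parts, counting its endpoints as division points. This gives $O(n^8)$ left-closed intervals, each of marginal probability at most $n^{-4}$. Let $\pi$ send each product cell to a fixed point in that cell. Lemma A.1, applied to the number of observations in each interval, gives for every $\eta>0$

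$$\|\nu_n-\nu_n\circ\pi\|\le n^{-1/2+\eta}\quad\text{w.o.p.} \tag{A.5}$$

Refine each axis by adding all multiples of $n^{-12}$ within distance one of a division point. The resulting product partition $\mathcal P$ has $O(n^{20d})$ cells.

The value $\mathcal K(g\circ\pi)(x)$ is a linear form in finitely many values of $g$, with coefficients bounded in $\ell^1$. Each one-dimensional weight is Lipschitz in $x_j$ with constant $C/h$. It is locally constant at distance greater than $h_j$ from the original division points. So the coefficient vector varies by $O(n^{-3})$ in $\ell^1$ on a cell of $\mathcal P$. For $x,y$ in the same cell of $\mathcal P$, it follows that

$$|\mathcal Kg(x)-\mathcal K(g\circ\pi)(y)|\le C\|g-g\circ\pi\|+Cn^{-3}\|g\|. \tag{A.6}$$

This remains true if the factors $K(u_j)$ in (1.1) are replaced by any fixed bounded functions on $[-1,1]$.

### A.2 Proofs of Theorems 1 and 3

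We first approximate expected maxima by Gaussian ones. We then replace $G$ by a field whose fine structure consists of Brownian bridges, and compute the effect of smoothing on that field.

**Lemma A.5** *Let $\xi_i=g(X_i)\in\mathbb R^N$ be centered, with $|\xi_i|\le C$ and $N\le n^C$. Let $S=n^{-1/2}\sum_{i=1}^n\xi_i$ and $Z\sim N(0,\Sigma)$, where $\Sigma=\sum_lE\xi_0\xi_l^T$. For every $\eta>0$, uniformly in $\mu\in\mathbb R^N$,*

$$\big|E\max_u(S_u+\mu_u)-E\max_u(Z_u+\mu_u)\big|=O(n^{-1/5+\eta}).$$

**Proof.** We may take $\eta$ small. Put $\beta=n^{1/5}$, $\ell=\lceil\beta\rceil$, $q=\lfloor n/\ell\rfloor$ and

$$P(z)=\beta^{-1}\log\sum_ue^{\beta(z_u+\mu_u)}.$$

This function is within $CL/\beta$ of $\max_u(z_u+\mu_u)$. Its gradient is a probability vector. If $H$ is its Hessian, then $w^TH(z)w$ is $\beta$ times the variance of $w$ under that vector. Consequently

$$\sum_{u,u'}|H_{uu'}|\le2\beta,\qquad e^{-2\beta|z'|}H(z)\preceq H(z+z')\preceq e^{2\beta|z'|}H(z). \tag{A.7}$$

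Let $Z^1,\dots,Z^{q+1}$ be independent $N(0,\ell\Sigma/n)$ vectors, independent of the data. Put $Y^k=Z^{k+1}+\dots+Z^{q+1}$ and $P_k(z)=EP(z+Y^k)$. The Hessian $H_k$ of $P_k$ also satisfies (A.7). With $r_k=(q+1-k)\ell/n$, Gaussian integration by parts gives, for every $z$,

$$r_k\operatorname{tr}\{\Sigma H_k(z)\}=E\{\nabla P(z+Y^k)\cdot Y^k\}\le E|Y^k|\le C\sqrt{r_kL}. \tag{A.8}$$

Let $S^k=n^{-1/2}\sum_{i=1-2m}^{k\ell}\xi_i$ and $V^k=S^k-S^{k-1}$. Since $P$ is $1$-Lipschitz,

$$EP(S)-EP(Z)=\sum_{k=1}^q\big\{EP_k(S^{k-1}+V^k)-EP_k(S^{k-1}+Z^k)\big\}+O(n^{-3/10}).$$

Fix $k$. Write $S^{k-1}=S'+U$ and $S'=S''+U'$, where $U$ contains the last $m$ terms and $U'$ the preceding $m$. For $w=U+V^k$ or $w=U+Z^k$, we have

$$|U'|+|w|\le\omega:=n^{-2/5+\eta/2}\quad\text{w.o.p.}$$

On this event, (A.7) gives

$$P_k(S'+w)=P_k(S')+\nabla P_k(S')\cdot w+\tfrac12\{1+O(\beta\omega)\}\,w^TH_k(S'')w.$$

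Off this event the remainder is at most $C\beta|w|^2$, and its contribution to the mean is negligible.

Subtract the two expansions and take means. The constant terms and the terms $\nabla P_k(S')\cdot U$ cancel. The other linear terms have negligible mean, because $S'$ and $V^k$ are separated by $m$ indices. In the same way,

$$Ew^TH_k(S'')w=\operatorname{tr}\{EH_k(S'')\,Eww^T\}$$

up to a negligible error. For both choices of $w$, $Eww^T=EUU^T+\ell\Sigma/n$ up to negligible entries. For $w=U+V^k$ this holds because $(m+\ell-|l|)-(m-|l|)=\ell$ at all lags $|l|\le m$. So the leading quadratic terms cancel too.

The entries of $EUU^T$ are $O(m/n)$. By (A.7) and (A.8), the $k$-th difference is therefore at most

$$C\beta\omega\{(\ell/n)\sqrt{L/r_k}+\beta m/n\}$$

in absolute value. The sum over $k$ is $O(\beta\omega m)=O(n^{-1/5+\eta})$. □

**An auxiliary field.** Write $x=\bar x+\epsilon t$, with $\bar x\in\epsilon\mathbb Z^d$ and $t\in[0,1)^d$. For $a\in\epsilon\mathbb Z^d$ put

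$$q_j(a)=F(a+\epsilon e_j)-F(a)=\epsilon v_j(a)+O(\epsilon^2).$$

Let $Z_1,\dots,Z_d$ be independent centered Gaussian fields on $\epsilon\mathbb Z^d\times[0,1]$, independent of $G$, with

$$EZ_j(a,t)Z_j(a',t')=I\{a_j=a_j'\}\,q_j(a\wedge a')\,(t\wedge t'-tt').$$

This is a covariance. Indeed, the product of its first two factors is $P(A_a\cap A_{a'})$, where $A_a=\{X_0\le a+\epsilon e_j,\ X_{0j}>a_j\}$. Define

$$w_j(a,t)=t\{G(a+\epsilon e_j)-G(a)\}+Z_j(a,t),\qquad \tilde G(x)=G(\bar x)+\sum_jw_j(\bar x,t_j).$$

The interpolation of $G$ used here reproduces affine functions. Applied in both arguments to $\min(x_j,y_j)$, it leaves the residual $\epsilon I\{\bar x_j=\bar y_j\}(t_j\wedge t_j'-t_jt_j')$, where $y=\bar y+\epsilon t'$. So (A.3), taken at $(\bar x,\bar y)$, gives

$$E\tilde G(x)\tilde G(y)=\Gamma(x,y)+O(\epsilon^2L). \tag{A.9}$$

Each $Z_j$ has covering numbers $O(u^{-2d-2})$ at radius $u$. To see this, note that its variance is at most $u^2$ except on at most $u^{-2}$ strips $\{a_j=\text{const}\}$, and each strip needs $O(u^{-2d})$ balls. Thus Lemma A.2(i) applies to any family of linear combinations, with bounded coefficients, of a bounded number of values of $G,Z_1,\dots,Z_d$.

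**Lemma A.6** *Assume (A3). Let $\Psi(g)$ be one of*

$$\|g+\mu\|,\qquad \|\mathcal Kg+\mu\|,\qquad \max\{\|g\|-y,\ \|\mathcal Kg+\mu\|\}.$$

*Then $E\Psi(\nu_n)$, $E\Psi(G)$ and $E\Psi(\tilde G)$ differ by $o(\sqrt h)$, uniformly in bounded functions $\mu$ and real $y$.*

**Proof.** Each interval defining $\pi$ either lies in one $\epsilon$-interval and has length at most $\epsilon n^{-4}$, or is a union of whole $\epsilon$-intervals of total marginal probability at most $n^{-4}$. Change one coordinate at a time and use (A.2). This shows that $g(x)-g(\pi x)$ has variance $O(n^{-3})$ for $g=G$ and for $g=\tilde G$. Together with Lemma A.2(i) and (A.5), we get $E\|g-g\circ\pi\|=O(n^{-1/3})$ for all three fields.

By (A.6), at a cost $O(n^{-1/3})$ in mean, we may replace $\Psi(g)$ by a maximum of $n^C$ affine forms in finitely many values of $g$. Their coefficients are bounded in $\ell^1$. Their constant terms are $-y$ or suprema of $\pm\mu$ over cells of $\mathcal P$.

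Lemma A.5 now compares $\nu_n$ with $G$, with error $O(n^{-1/5+\eta})$. Lemma A.2(ii) and (A.9) compare $G$ with $\tilde G$, with error $O(\epsilon L)$. By (A3), all these errors are $o(\sqrt h)$ when $\eta$ is small. □

**Lemma A.7** *Assume (A3). Put $\mu=b_nB$ and*

$$\Delta_n=h^{-1/2}\big(\|\tilde G+\mu\|-\|\mathcal K\tilde G+\mu\|\big).$$

*On an enlarged probability space there are, for each $n$, independent copies $\zeta_1,\dots,\zeta_d$ of $\zeta$, independent of $G$, such that*

$$E\Big|\Delta_n-\sum_j\sqrt{c_jv_j(\tau)}\,\zeta_j\Big|\to0.$$

**Proof.** Set

$$\delta=\sqrt\epsilon L,\qquad \gamma'=\sqrt\epsilon L^{-5},\qquad \gamma=\sqrt hL,\qquad T=L^8.$$

*Step 1: uniform bounds.* With probability $1-O(n^{-c})$, the following hold for all arguments.

(a) $|G(x)-G(y)|\le C\sqrt{\epsilon L}$ for $|x-y|\le\epsilon$, and $\operatorname{diam}_\rho\mathcal N_\delta\le\delta^{1/4}$.

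(b) $|w_j(a,t)|\le C\sqrt{\epsilon L}$, and $|w_j(a,t)-w_j(a,t')|\le C\sqrt\epsilon L^{-11/2}$ for $|t-t'|\le L^{-12}$.

(c) For $|u|\le h_j$, $|\tilde G(x+ue_j)-\tilde G(x)|\le C\sqrt{hL}$. If $v_j(x)\le2L^{-2}$, the bound improves to $C\sqrt{h/L}$.

(d) $|sw_j(a,t)-s'w_j(a',t)|\le\sqrt{h/L}$ whenever $a_j=a_j'$ and $\rho((s,a),(s',a'))\le\delta^{1/4}$.

The diameter bound follows from Lemma A.4(iii) and Markov's inequality. The other bounds follow from Lemma A.2(i), with variances computed from (A.3) and (A.9). In (c) the variance is $|u|v_j(x)+O(\epsilon^2L)$. In (d) it is at most

$$C\epsilon\,|v_j(a)+v_j(a')-2ss'v_j(a\wedge a')|+C\epsilon^2L\le C\epsilon\delta^{1/8}L,$$

by (A.4) with $r=\delta^{1/8}$. The $L^2$ form of (c) also gives $E\Delta_n^2\le CL$.

*Step 2: reduction to independent bridges.* Condition on a path of $G$ satisfying (a). Let

$$\mathcal C=\{(s,a)\in\mathcal N_\delta:a\in\epsilon\mathbb Z^d\},$$

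which is nonempty. Under (a)–(c), the values of $G+\mu$, $\tilde G+\mu$ and $\mathcal K\tilde G+\mu$ at $x$ are all within $o(\delta)$ of $(G+\mu)(\bar x)$. So both suprema in $\Delta_n$ may be restricted to pairs $(s,x)$ with $(s,\bar x)\in\mathcal C$.

Using a fixed enumeration, choose $(s^0,a^0)\in\mathcal C$, and put

$$J=\{j:v_j(a^0)\ge L^{-2}\}.$$

By (A.4) and its version with the two points exchanged, $v_j(a)=v_j(a^0)+O(n^{-c})$ on $\mathcal C$. For $j\in J$, only finitely many values $k$ of $a_j$ occur in $\mathcal C$, because each corresponding strip has probability at least $\epsilon L^{-2}/2$. For each such $k$, take the first $(s,a)\in\mathcal C$ with $a_j=k$, and put $W_{jk}=sw_j(a,\cdot)$.

Condition also on the $Z_i$ with $i\notin J$. The $W_{jk}$ are then independent Brownian bridges starting at $0$. Their end values satisfy $|W_{jk}(1)|\le\delta$, and their variance parameters satisfy

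$$\sigma_{jk}^2=\epsilon\{v_j(a^0)+O(n^{-c})\}\ge\epsilon L^{-2}/2.$$

By (d) and the Lipschitz property of $\mu$, for $(s,\bar x)\in\mathcal C$ we have

$$s(\tilde G+\mu)(x)=s\Big\{(G+\mu)(\bar x)+\sum_{i\notin J}w_i(\bar x,t_i)\Big\}+\sum_{j\in J}W_{j\bar x_j}(t_j)+O(\sqrt{h/L}). \tag{A.10}$$

For $\mathbf k=(k_j)_{j\in J}$, let $A(\mathbf k)$ be the supremum of the first term on the right over those $(s,x)$ with $(s,\bar x)\in\mathcal C$ and $\bar x_j=k_j$ for $j\in J$. We set $\sup\emptyset=-\infty$. These numbers are fixed by the conditioning. Put

$$M_{jk}=\max W_{jk},\qquad M^*=\max_{\mathbf k}\Big\{A(\mathbf k)+\sum_{j\in J}M_{jk_j}\Big\}.$$

The maximizer $\mathbf k^*$ is almost surely unique, and (A.10) gives

$$\|\tilde G+\mu\|=M^*+O(\sqrt{h/L}). \tag{A.11}$$

*Step 3: the maximizer has a margin.* Fix $j\in J$ and $k$, and condition further on all maxima except $M_{jk}$. Then $k_j^*=k$ is almost surely equivalent to $M_{jk}>y$, for a fixed threshold $y\ge W_{jk}(1)^+$. If $y\le\delta$, Lemma A.3(i) gives

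$$P(y<M_{jk}\le y+\gamma')\le\frac{C\gamma'\delta}{\sigma_{jk}^2}P(M_{jk}>y)\le CL^{-2}P(M_{jk}>y).$$

Under (b), $M_{jk}>y$ forces $y\le\delta$. Take expectations and sum over $k$, using $\sum_kP(k_j^*=k)=1$.

Write $W_j$, $M_j$, $\sigma_j$ for the quantities indexed by $(j,k_j^*)$, and $\theta_j$ for the maximizer of $W_j$. Outside an event of probability $O(L^{-2})$, we have shown that

$$A(\mathbf k)+\sum_{j\in J}M_{jk_j}\le M^*-\gamma'\quad(\mathbf k\ne\mathbf k^*),\qquad M_j\ge W_j(1)^++\gamma'\quad(j\in J). \tag{A.12}$$

The second inequality and (b) imply that $L^{-12}\le\theta_j\le1-L^{-12}$.

*Step 4: the shape near the maximum.* Condition on all the $M_{jk}$ and their locations. This fixes $\mathbf k^*$. By Lemma A.3(ii), we can represent the two sides of each $W_j$ through independent Brownian motions $\beta_j^\pm$. Put

$$R_j(\pm z)=\sqrt{\epsilon/h_j}\,\|\beta_j^\pm(h_jz/\epsilon)\|_2,\qquad z\ge0.$$

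For $j\notin J$, or if (a) fails, let $R_j$ be a fresh copy of $R$. The conditional law of $(R_1,\dots,R_d)$ is always that of $d$ independent copies of $R$. Hence these processes are independent of $G$. Define $\zeta_j$ and $\zeta_j(T)$ from $R_j$.

On the event of Step 3, the Bessel bridges have durations at least $L^{-12}$ and end values in $[\gamma',2\delta]$. Up to time $2Th_j/\epsilon$, the linear correction in Lemma A.3(ii) is therefore w.o.p. at most $C(Th/\epsilon)L^{12}\delta=C\sqrt h/L$. Thus

$$M_j-W_j(\theta_j+h_jz/\epsilon)=\sigma_j\sqrt{h_j/\epsilon}\,R_j(z)+O(\sqrt h/L),\qquad |z|\le2T. \tag{A.13}$$

Next apply Lemma A.3(iii) with $t_0=Th_j/\epsilon$, for which $\sigma_j^2t_0\ge chL^6$. Outside a further event of probability $O(L^{-2})$,

$$W_j(t)\le M_j-\gamma\quad\text{whenever }|t-\theta_j|\ge Th_j/\epsilon. \tag{A.14}$$

*Step 5: smoothing.* By (c), $\|\mathcal K\tilde G-\tilde G\|=o(\gamma)$. In view of (A.10)–(A.12) and (A.14), the supremum $\|\mathcal K\tilde G+\mu\|$ may be restricted to pairs with $(s,\bar x)\in\mathcal C$ and

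$$\bar x_j=k_j^*,\qquad |t_j-\theta_j|\le Th_j/\epsilon\qquad(j\in J).$$

At these points, smoothing in the coordinates outside $J$ changes $\tilde G$ by $O(\sqrt{h/L})$, by the second part of (c). Smoothing in the coordinates of $J$ does not leave the cell. So (A.10) gives

$$\|\mathcal K\tilde G+\mu\|=A(\mathbf k^*)+\sum_{j\in J}\sup_{|z|\le T}\int K(u)W_j\{\theta_j+h_j(z+u)/\epsilon\}\,du+O(\sqrt{h/L}).$$

Subtract this from (A.11) and use (A.13). With probability $1-O(L^{-2})$,

$$\Delta_n=\sum_{j\in J}\sqrt{c_j\sigma_j^2/\epsilon}\;\zeta_j(T)+O(L^{-1/2}).$$

Since $E\Delta_n^2\le CL$ and $\zeta\in L^2$, the exceptional event contributes $o(1)$ in $L^1$.

Finally, $s^0G(a^0)\ge\|G\|-\delta-2\|\mu\|$. Lemma A.4(iv) and compactness then give $v_j(a^0)\to v_j(\tau)$ in probability. Moreover $\sigma_j^2/\epsilon=v_j(a^0)+o(1)$ for $j\in J$, while $v_j(a^0)<L^{-2}$ for $j\notin J$. The $v_j$ are bounded, so Lemma A.3(iv) completes the proof. □

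**Proof of Theorem 1.** We have $\|\tilde G-G\|\to0$ in probability and $b_n\to0$. So both $\|\tilde G\|$ and $\|\tilde G+b_nB\|$ may be computed on a neighbourhood of $(\varsigma,\tau)$ that shrinks in probability. Hence

$$b_n^{-1}\big(\|\tilde G+b_nB\|-\|\tilde G\|\big)\to\varsigma B(\tau)$$

in probability. The left side is bounded by $\|B\|$, so it also converges in $L^1$.

Let $r_n=\sqrt h$ in the first case of the theorem, so that $b_n/r_n\to\kappa$. Let $r_n=b_n$ in the second case, so that $\sqrt h/r_n\to0$. Let $U$ have the asserted limit law, and put

$$U_n=\sqrt n(D_n^0-D_n)/r_n,\qquad \tilde U_n=(\|\tilde G\|-\|\mathcal K\tilde G+b_nB\|)/r_n.$$

The preceding limit and Lemma A.7 give $E(\tilde U_n-y)^+\to E(U-y)^+$ for every $y$. Since

$$(a-b-r_ny)^+=\max(a-r_ny,b)-b,$$

Lemma A.6 and (A.1) give $E(U_n-y)^+-E(\tilde U_n-y)^+\to0$.

Thus the convex functions $y\mapsto E(U_n-y)^+$ converge pointwise to $E(U-y)^+$. Their right derivatives $-P(U_n>y)$ then converge wherever the limit is differentiable. This is convergence in distribution. □

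**Proof of Theorem 3.** The expansion of $ED_n^0$ is a case of Lemma A.6. By (A.1) and Lemma A.6,

$$\sqrt nED_n=E\|\tilde G+b_nB\|-\sqrt h\,E\Delta_n+o(\sqrt h)=\psi(b_n)-\sqrt h\,E\Delta_n+o(\sqrt h).$$

Lemma A.7 gives $E\Delta_n\to\Theta$. If $K\ge0$, then $\Theta>0$ by Lemmas A.3(iv) and A.4(iv).

Under (2.2), the Riesz representation theorem provides $\xi$. The Cameron–Martin formula gives

$$\psi(t)=E\big\{\|G\|\exp(t\xi-t^2E\xi^2/2)\big\}.$$

This function is smooth, and it is even because $G$ is symmetric. The stated expansion follows.

It remains to show that $Q>0$. First, $B\not\equiv0$. Otherwise, since $p+1$ is even, the distributional Fourier transform of $F$ would be supported at the origin. Then $F$ would be a bounded polynomial, hence constant.

Now write $G=G^\perp+\xi B/E\xi^2$, with $G^\perp$ independent of $\xi$. Then $E(\|G\|\mid\xi)$ is an even, convex and unbounded function of $\xi$. It is therefore a nondecreasing, nonconstant function of $\xi^2$, and its covariance with $\xi^2$ is positive. □

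### A.3 Proof of Theorem 2

**Lemma A.8** *Let $K\ge0$ and $n^{-a_1}\le h\le n^{-a_2}$, with $0<a_2\le a_1<1$. Let $0<\eta<\min\{a_2,(1-a_1)/10\}$. With probability $1-O(n^{-2})$,*

$$|\mathcal K\nu_n(x)|\le\|\nu_n\|-n^{-2\eta}\sqrt h\quad\text{for all }x\text{ with }\max_jv_j(x)\ge n^{-\eta}.$$

**Proof.** Choose an interval $I\subset[-1,1]$ on which $K\ge c>0$, and an integer $k>(20d+2)/\eta$. Cut $I$ into consecutive equal intervals $I_1,\dots,I_{2k}$.

Fix $j$ and $x$ with $v_j(x)\ge n^{-\eta}$. Let $A_i$ be the average of $\nu_n(x_1+h_1u_1,\dots,x_d+h_du_d)$ over $\{u\in I^d:u_j\in I_i\}$. Put $Y=(A_{2i}-A_{2i-1})_{i\le k}$. For either sign $s$, the function $\|\nu_n\|-s\nu_n$ is nonnegative. Therefore

$$\|\nu_n\|-s\mathcal K\nu_n(x)\ge c\sum_{i=1}^{2k}(\|\nu_n\|-sA_i)\ge c|Y|. \tag{A.15}$$

We can write $Y=n^{-1/2}\sum_{t=1}^n\{g(X_t)-Eg(X_t)\}$, where

$$g_i(z)=\phi_i\Big(\frac{z_j-x_j}{h_j}\Big)\prod_{l\ne j}\chi\Big(\frac{z_l-x_l}{h_l}\Big).$$

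Here $\phi_i$ is the tent function of height one on $I_{2i-1}\cup I_{2i}$, and $\chi$ decreases from one to zero across $I$. The $g_i$ have disjoint supports up to null sets, and

$$Eg_i(X_0)=O(h),\qquad Eg_i(X_0)^2=\sigma^2+O(h^2),\qquad \sigma^2=h_jv_j(x)\int\phi_1^2\ge chn^{-\eta}.$$

By (A5), covariances at lag $l\ne0$ are at most $C\min\{h^2,\alpha(|l|)\}$ in absolute value. Their sum is $O(h^2L)=o(\sigma^2)$.

Select $q=\lceil n^{3\eta}\rceil$ blocks of length $\ell=\lfloor n/q\rfloor-m$, separated by gaps of length $m$. The omitted indices contribute at most $q(m+1)/\sqrt n=o(\sigma n^{-\eta})$ to $|Y|$. Let $V_1,\dots,V_q$ be the centered block sums divided by $\sigma\sqrt\ell$. Each has covariance matrix $\mathrm{Id}+o(1)$, and $E|V_1|^3\le Cm^3$ by Lemma A.1. Taylor's formula gives

$$|Ee^{i\theta\cdot V_1}|\le e^{-\|\theta\|_2^2/4},\qquad |\theta|\le cm^{-3}.$$

Let $S=q^{-1/2}\sum_rV_r$. By the covariance inequality, $|Ee^{i\theta\cdot S}|\le e^{-\|\theta\|_2^2/4}+Cq\alpha(m)$ for $|\theta|\le n^\eta$. Integrating against a product of Fejér kernels, as in Esseen's concentration inequality, yields

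$$P(|Y|\le\sigma n^{-\eta})\le P(|S|\le3n^{-\eta})\le Cn^{-k\eta}\int_{|\theta|\le n^\eta}|Ee^{i\theta\cdot S}|\,d\theta\le Cn^{-k\eta}.$$

For each $j$, apply this bound at one point of $\{v_j\ge n^{-\eta}\}$ in every cell of $\mathcal P$ that meets this set. By the choice of $k$, the total exceptional probability is $O(n^{-2})$. By (A.5) and (A.6), $Y$ varies within each cell by $O(n^{-1/2+\eta})=o(n^{-3\eta/2}\sqrt h)$, w.o.p. Thus $|Y|\ge cn^{-3\eta/2}\sqrt h$ at all the required points, and (A.15) proves the lemma. □

**Proof of Theorem 2.** Lemma A.1, a union bound over the range of $\pi$, and (A.5) show that for every $\eta'>0$, w.o.p. and for all $x$,

$$\|\mathcal K\nu_n-\nu_n\|\le n^{\eta'}\sqrt h,\qquad |\nu_n(x)|\le n^{\eta'}\Big(\sqrt{F(x)\{1-F(x)\}}+n^{-1/2}\Big). \tag{A.16}$$

Fix a small $\eta>0$. At points with $\max_jv_j(x)<n^{-\eta}$, condition (2.1) gives $F(x)\{1-F(x)\}\le Cn^{-\eta/A}$. By (A.16), there is $r\in(0,1/3)$ such that w.o.p. $|\mathcal K\nu_n(x)|\le n^{-r}$ at all these points.

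Apply Lemma A.8 with the auxiliary bandwidth $n^{-r/2}$ and a sufficiently small exponent in place of $\eta$. It shows that $\|\nu_n\|\ge n^{-r/2}$ with probability $1-O(n^{-2})$. At the points just considered we then have

$$\|\nu_n\|-|\mathcal K\nu_n(x)|\ge n^{-r/2}/2\ge\sqrt h.$$

Lemma A.8, with the actual bandwidth, covers all remaining points. Together with (A.16), this gives, with probability $1-O(n^{-2})$,

$$n^{-2\eta}\sqrt h\le\|\nu_n\|-\|\mathcal K\nu_n\|\le n^\eta\sqrt h.$$

By (A.1), $\sqrt nD_n$ differs from $\|\mathcal K\nu_n\|$ by $O(\sqrt nh^2)=O(n^{-(3a_2-1)/2}\sqrt h)$. Since $a_2>1/3$, this is $o(n^{-2\eta}\sqrt h)$ for small $\eta$. As $\eta$ is arbitrarily small, the Borel–Cantelli lemma completes the proof. □
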